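# How Fast Social Conventions Emerge: sharp rates for the highest cumulative reward rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shoham and Tennenholtz proved that $n$ randomly matched agents who follow the *highest cumulative reward* rule (HCR), remembering the last $m\ge n$ iterations, eventually adopt a convention in every social agreement game. Their bound on the waiting time is exponential in a polynomial of $n$ and $m$. We determine the true order of this time in the coordination game. From a balanced start it is $n\ln n\cdot\min\{\sqrt{m/n},\ln n\}$ throughout the range $n\le m\le\infty$, and this is an upper bound from every start. When $m/n\to\infty$ we also find the leading constant. For example, unlimited memory takes $(\pi/64+o(1))\,n\ln^2 n$ iterations from a balanced start. For arbitrary social agreement games and finite $m\ge n$ we lower the bound to $e^{O(m)}$. This is tight for the cooperation game when $m=\Theta(n)$ and a constant fraction of the agents start as defectors. All results are asymptotic in $n$ and hold in probability.

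## 1 Introduction

Agents who share an environment often need to behave alike, even when no designer has told them how. They may then have to learn a common behavior from their encounters with one another. Such a process is useful only if it finishes in reasonable time, and so a designer needs to know how that time depends on the size of the society and on what its members remember.

Shoham and Tennenholtz [13] studied this problem for HCR, under which an agent plays the action that has earned it more over the last $m$ iterations. Their Theorem 1 guarantees that a convention emerges in every social agreement game. Its proof gives a waiting time of the form $n^{\mathrm{poly}(n,m)}$, whereas their lower bound is only $\Omega(n\log n)$. Their simulations suggested that coordination takes $O(n\log n)$ iterations when $m$ is about $3n$, that unlimited memory is slower, and that cooperation is slower by far. These observations were left without proof.

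We ask two questions: (1) How long does HCR really take? and (2) What does a long memory cost?

In brief, the answers are these:

- Coordination emerges in nearly linear time, whatever the initial actions and however long the memory, provided $m\ge n$.
- A memory proportional to $n$ achieves the optimal order $n\log n$. From a balanced start, a memory of larger order does not.
- With memory proportional to $n$, cooperation takes exponential time if many agents start as defectors.

In more detail, our contributions are as follows.

- For every social agreement game and finite $m\ge n$, a convention emerges within $e^{O(m)}$ iterations. For $m=\Theta(n)$ the cooperation game shows that no smaller order of exponent is possible (Theorem 1).
- Our main result concerns the coordination game. If $m/n\to\infty$, the time to a permanent convention from a balanced start is asymptotic to
$$\tfrac14\sqrt{\pi m_*n}\,\ln n-m_*,\qquad m_*=\min\{m,\tfrac{\pi}{64}n\ln^2n\}.$$
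If $m/n$ has a finite limit, the time is $\Theta(n\log n)$, and we identify the leading constant of the time to near-unanimity. The upper bounds hold from every start (Theorem 2).

Section 2 fixes the model, Sections 3 and 4 state the results, and Section 5 compares them with earlier work. Proofs appear in the Appendix.

## 2 Games, memory, and conventions

The games and the update rule are those of [13].

### 2.1 Games

**Definition 1 [social agreement game]:** Consider a symmetric game with two actions and payoff matrix
$$\begin{pmatrix}x,x&u,v\\ v,u&y,y\end{pmatrix}.$$
It is a *social agreement game* if all entries are nonzero, $\max(x,y)>0$, $\min(u,v)<0$, and $x=y$ whenever both are positive.

**Example 1 [coordination]:** $x=y=1$ and $u=v=-1$.

**Example 2 [cooperation]:** $x=1$, $y=-2$, $u=-3$, $v=3$. The first action is called cooperating and the second defecting.

### 2.2 The stochastic process

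**Definition 2 [HCR]:** There are $n$ agents, each with an initial action and an empty memory. At each iteration $t=1,2,\dots$, a uniformly random pair, chosen independently of the past, meets and plays the game. Each of the two stores a *record* of its action and payoff. After iteration $t$, every agent retains its records from the *window* $(t-m,t]$. It switches action exactly when, in these records, the total payoff of the other action exceeds that of its current action. The value $m=\infty$ means that nothing is forgotten.

An agent may switch merely because old records expire. We therefore measure the time until agreement is permanent.

**Definition 3 [emergence time]:** $T$ is the least $t$ such that, from time $t$ onward, all agents play one and the same fixed action.

We write *w.h.p.* for "with probability tending to 1 as $n\to\infty$."

## 3 The efficiency of evolution in social agreement games

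**Theorem 1:** Fix a social agreement game, and let $n$ be sufficiently large.

(a) There is a constant $C$, depending only on the game, such that for all finite $m\ge n$, all initial actions and all $0<\epsilon\le1/2$,
$$\mathbb P\big(T\le e^{Cm}\ln(1/\epsilon)\big)\ge1-\epsilon .$$
Almost surely the convention reached pays $\max(x,y)$.

(b) Suppose $x>0>y$ and $u<0<v$, as in Example 2. Fix $\kappa\ge1$ and $\alpha>0$. If $n\le m\le\kappa n$ and at least $\alpha n$ agents initially defect, then $\mathbb P(T\le e^{cn})\le e^{-cn}$ for some $c=c(\kappa,\alpha)>0$.

No convention pays more than $\max(x,y)$, so part (a) retains the rationality guarantees of [13]. In the setting of (b), the two parts give $T=e^{\Theta(n)}$ w.h.p. A polynomial bound is therefore possible only for particular games.

## 4 The evolution of coordination

### 4.1 The rate of emergence

In the coordination game, name the actions $+1$ and $-1$.

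**Definition 4 [bias]:** The *bias* $b(t)$ is the average action after iteration $t$. For $0<\varepsilon<1$, let $T_\varepsilon$ be the first $t$ with $|b(t)|\ge1-\varepsilon$. The start is *balanced* if $|b(0)|\le n^{-1/2}\ln^Bn$ for some fixed $B$.

Clearly $T_\varepsilon\le T$. Independent fair initial actions, as in the experiments of [13], are balanced w.h.p.

For odd $k$, let $\iota(k)=2^{1-k}\binom{k-1}{(k-1)/2}$. This is the probability that a given vote decides a majority of $k$ fair votes. We have $\iota(k)\sim\sqrt{2/(\pi k)}$, and $k\,\iota(k)$ increases strictly from the value 1 at $k=1$.

**Definition 5 [growth rate]:** Let an agent receive records at the points of a Poisson process of rate 2 on the real line, keeping each for time $\kappa$. Consider the records it held at the last moment up to time 0 at which their number was odd, and let $W$ be the set of their ages at time 0. Then $\lambda(\kappa)$ is the unique positive root of
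$$\mathbb E\Big[\iota(|W|)\sum_{a\in W}e^{-\lambda a}\Big]=1. \tag{1}$$

The root exists because the left side decreases continuously from a value above 1 to 0.

**Theorem 2:** Consider HCR in the coordination game with $n\le m=m(n)\le\infty$, and fix $\varepsilon\in(0,1)$. The following hold w.h.p.

(i) *Long memory.* Suppose $m/n\to\infty$, and put
$$m_*=\min\{m,\tfrac{\pi}{64}n\ln^2n\},\qquad t^*=\tfrac14\sqrt{\pi m_*n}\,\ln n-m_* .$$
From every start, $T\le(1+o(1))t^*$. From a balanced start, both $T$ and $T_\varepsilon$ equal $(1+o(1))t^*$.

(ii) *Short memory.* Suppose $m/n\to\kappa<\infty$, and put $t^*=n\ln n/(2\lambda(\kappa))$. From every start, $T_\varepsilon\le(1+o(1))t^*$ and $T=O(n\ln n)$. From a balanced start, $T_\varepsilon=(1+o(1))t^*$.

Every sequence $m(n)\ge n$ has a subsequence of one of these two kinds. Hence:

**Corollary 1:** For every $m(n)\ge n$, the ratio of $T$ to $n\ln n\cdot\min\{\sqrt{m/n},\ln n\}$ is bounded in probability. From a balanced start, so is its reciprocal.

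### 4.2 The effect of memory

Part (ii) proves the $O(n\log n)$ behavior observed in [13] at $m=3n$. Part (i) quantifies the cost of remembering more. The time grows like $\sqrt m$ at first and levels off at $\frac{\pi}{64}n\ln^2n$, beyond which extra memory has no first-order effect.

The intuition is as follows. An agent holding about $\ell^2$ records plays their majority, so a new record decides its action with probability about $\sqrt{2/\pi}/\ell$. A small bias therefore grows at this relative rate per meeting of an agent. Chance supplies a bias of about $n^{-1/2}$, and $t^*$ is the time needed to multiply it by $\sqrt n$.

The proof must also show that the random bias settles on one sign, although agents keep acting on old and possibly contrary observations. It must then remove the last dissenters.

## 5 Discussion and related work

The closest work is [13]. The proof of Theorem 1(a) follows its idea of exhibiting a sequence of meetings that leads to a convention. The saving comes from letting a constant fraction of the society, rather than one pair, fill the periods in which other agents forget. Later studies of HCR and related rules examined networks and memory mainly by simulation [5, 9, 14]. We know of no earlier polynomial upper bound for HCR in the coordination game in the range $m\ge n$.

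For cooperation, Dyer, Goldberg, Greenhill, Istrate and Jerrum [7] proved exponential time on the complete graph, and $O(n\log n)$ time on the cycle, for the Pavlov rule. Mossel and Roch [11] obtained slow convergence on certain trees and expanders. Pavlov agents use only their latest payoff. Theorem 1(b) is the counterpart for windows of length $\Theta(n)$.

Consensus is well understood when each update uses freshly sampled opinions [3, 6, 10], and Becker and Panagiotou [2] obtain limit laws for such protocols. In these models the current opinion counts form a Markov chain, which is false for HCR. Angluin, Aspnes and Chen [1] analyze agents with bounded confidence counters. D'Archivio, Giakkoupis, Giroire and Natale [4] analyze a synchronous rule whose memory is reset at each adoption, assuming a sufficient initial bias. Neither result covers a sliding window or an unlimited history. With $m=\infty$, HCR in the coordination game is fictitious play under random matching, for which Perepelitsa [12] derived a mean-field model. Our theorem concerns the finite population, where fluctuations start the process.

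The general tools we use are standard: Lindeberg's replacement method, influences of majority functions, Doob's transform, and Doeblin's coupling. Breaking symmetry by a central limit theorem is familiar from memoryless consensus dynamics [2, 6].

## 6 Summary

For the coordination game with $m\ge n$, we have replaced an exponential guarantee by the correct order of the emergence time, and by its exact asymptotics when $m/n\to\infty$. For social agreement games as a class, with $m=\Theta(n)$, the worst case is $e^{\Theta(n)}$. We have not determined the leading constant of $T$ for short memory, nor classified all the remaining social agreement games as fast or slow.

## Appendix: Proofs of Theorems

Throughout, $p=2/n$ is the probability that a given agent takes part in a given iteration.

### Proof of Theorem 1

A record *favors* the action played if its payoff is positive, and the other action otherwise. An agent is *settled* if all its records favor its current action, and *blank* if it has no records. A blank agent is settled both before and after its next meeting. A settled agent keeps its action, and stays settled, while it is idle or receives positive payoffs.

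**Part (a).** Assume without loss of generality that $x>0$. If all agents are settled in an action with positive diagonal payoff, they stay so forever. It suffices to reach such a state, from any state, in $O(m)$ iterations with probability $e^{-O(m)}$, since the attempt can be repeated. We use two moves.

- *Waiting on* a set of at least $n/20$ agents: the next $m$ meetings all lie inside it. This has probability $e^{-O(m)}$ and leaves everyone else blank.
- *Matching* two disjoint sets of size $h$: the next $h$ meetings form a perfect matching between them. This has probability at least $(h!/n^h)^2\ge e^{-2n}$.

First wait on half of the society. If $y>0$, take the larger action class among the blank agents. If $y<0$, pair off the blank players of the second action, so that all but at most one of them switch. Either way we obtain a *core* of at least $n/5$ agents, settled in an action $a$ with diagonal payoff $x$.

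Now wait on the core, and add to it all blank players of $a$. The remaining agents are blank *dissenters*. If there are any, one of three cases applies.

*Case 1: a dissenter receives a negative payoff against $a$.* Fix an integer $k$ with $kx>\max(|u|,|v|)$. Take $h\le n/(20k)$ dissenters and disjoint sets $U_1,U_2$ of $h$ core members each. Match $U_1$ with $U_2$ $k$ times, then with the dissenters once, then with $U_2$ $k$ more times. Finally wait on the core without $U_1$.

The chosen dissenters switch to $a$. The matchings last fewer than $m$ iterations. Hence, while a member of $U_1$ holds an unfavorable record, it also holds either the $k$ preceding or the $k$ following records, each worth $x$. It never switches, and it is blank after the wait. Repeating this $O(k)$ times removes all dissenters.

In the other two cases a dissenter receives a positive payoff against $a$, so a player of $a$ receives a negative payoff against a dissenter.

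*Case 2: dissenters receive positive payoffs against each other.* Wait on $\lceil n/10\rceil$ core members. Then let dissenters convert blank players of $a$, one meeting at a time, until there are at least $n/5$ dissenters. With $j<n/5$ dissenters, the next meeting is of this kind with probability at least $j/n$. The total probability is thus at least $e^{-n}$. The dissenters now form a core for their own action, and Case 1 applies to it.

*Case 3: dissenters receive negative payoffs against each other.* Pair them off, so that they switch. If one is left, make a core member blank by waiting on the others, and let these two meet. Both are now dissenters. Wait on the remaining core and let the two meet again, after which both are settled in $a$.

We have used $O(1)$ steps, each of length at most $m$ and probability $e^{-O(m)}$. This proves (a).

**Part (b).** Let $Z_t$ count the settled defectors, so $Z_0\ge\alpha n$. A settled defector loses this status only by meeting a defector. A blank cooperator acquires it by meeting a defector.

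At any time, the expected number of blank agents is at least $(1-p)^mn\ge\rho n$, where $\rho=e^{-3\kappa}$. Changing one of the last $m$ pairs changes their number by at most 2. By McDiarmid's inequality there are at least $\rho n/2$ blank agents, except with probability $e^{-c'n}$ for some $c'>0$.

Put $z=\min(\alpha,\rho/20)\,n$. Suppose there are this many blank agents, $Z_t<z$, and there are $d$ defectors. Then at least $9z$ cooperators are blank. So $Z$ rises with probability at least $9zd/\binom n2$, while it falls, by at most 2, with probability at most $zd/\binom n2$. Since $9/2>3$, the conditional mean of $2^{-Z}$ does not increase. If instead $Z_t\ge z$, then $2^{-Z_{t+1}}\le4\cdot2^{-z}$. Therefore
$$\mathbb P(Z_t=0)\le\mathbb E\,2^{-Z_t}\le2^{-\alpha n}+t\,(4\cdot2^{-z}+e^{-c'n}).$$
For small $c$, a union bound shows that some agent defects at every time up to $e^{cn}$, except with probability $e^{-cn}$. By (a), the eventual convention is cooperation. ∎

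### Proof of Theorem 2

Let
$$H=\lceil n\ln^3n\rceil,\qquad \ell(t)=\sqrt{1+p\min(t,m)},\qquad g(t)=(1-p)^t .$$
Times are at most $H$ unless stated otherwise. The positive constants $c,C$ may change from line to line and may depend on $\kappa,\varepsilon,B$. The notation $\tilde O$ hides a fixed power of $\ln n$. The letters $x,y,u,v$ no longer denote payoffs. We fix the initial actions, and assume until the last step that they are balanced.

The *history* of an agent is $(o_0,o_1,\dots)$. Here $o_0$ is its initial action. For $s\ge1$, $o_s$ is its opponent's action at iteration $s$, or 0 if it was idle. As observed in [13, Lemma 1], the difference between the accumulated payoffs of $+1$ and $-1$ is the *score* $S(t)$, the sum of $o_s$ over iterations $s\ge1$ in the window. The agent plays the sign of its score, and keeps its action when the score is zero.

#### Step 1: Comparison with a lone agent

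For a deterministic sequence $\beta=(\beta_s)$ in $[-1,1]$, let $\mathbb E_\beta$ refer to a history with independent coordinates. The sign $o_0$ has mean $b(0)$. For $s\ge1$, $o_s$ is nonzero with probability $p$, and then has mean $\beta_{s-1}$. We write $\mathbb E_0$ when $\beta=0$.

Let $F$ be a function of $(o_0,\dots,o_t)$ with $|F|\le1$. Write $\langle F\rangle$ for its average over the $n$ actual histories. Let $h_s(o_0,\dots,o_s)$ be its $\mathbb E_\beta$-average over the later coordinates, and put
$$\nabla_sF=\tfrac12\big(h_s(\cdot,+1)-h_s(\cdot,-1)\big).$$
Call $F$ *increasing* if changing a coordinate from $-1$ to $+1$ never decreases it.

**Lemma 1:** We have
$$\langle F\rangle=\mathbb E_\beta F+p\sum_{s=1}^t\big(b(s-1)-\beta_{s-1}\big)\langle\nabla_sF\rangle+\mathcal M(F)+\tilde O(1/n), \tag{2}$$
where $\mathcal M(F)$ is linear in $F$ and is a sum of martingale differences bounded by $8/n$. Outside an event of probability $n^{-\omega(1)}$, we have $|\mathcal M(F)|\le n^{-1/2}\ln^3n$, and:

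(a) if $\beta=0$, then $|\langle F\rangle-\mathbb E_0F|=\tilde O\big(n^{-1/2}+\max_{s<t}|b(s)|\big)$;

(b) if $F$ is increasing and $b(s)\ge\beta_s-n^{-1/5}$ for all $s<t$, then $\langle F\rangle\ge\mathbb E_\beta F-n^{-1/6}$.

*Proof.* We have $\langle h_0\rangle=\mathbb E_\beta F$ and $\langle h_t\rangle=\langle F\rangle$. Given the past, an agent takes part in iteration $s$ with probability $p$, and its opponent then has mean action $b(s-1)+O(1/n)$. So the conditional mean of its increment $h_s-h_{s-1}$ is $p\,(b(s-1)-\beta_{s-1}+O(1/n))\nabla_sF$. The Doob decomposition of $\langle h_s\rangle$ gives (2).

The $s$th martingale difference is $1/n$ times the centered version of
$$\Delta_s=\sum_{\text{the two participants}}\big(h_s(\cdot,o_s)-h_s(\cdot,0)\big), \tag{3}$$
and $|\Delta_s|\le4$. Azuma's inequality bounds $\mathcal M(F)$. Finally, $|\nabla_sF|\le1$, $pH=\tilde O(1)$, and $\nabla_sF\ge0$ for increasing $F$. This gives (a) and (b). ∎

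We apply Lemma 1 to only polynomially many deterministic pairs $(F,\beta)$, so its bounds hold for all of them at once.

#### Step 2: HCR as a majority

A record arrives at its iteration $s$ and departs at iteration $s+m$. List an agent's arrivals and departures in time order, putting the departure first when they coincide. Let $W_t$ be the set of iterations whose records it held after the last event, up to time $t$, that left an odd number of records. Put $W_t=\{0\}$ if it has had no meeting. The set $W_t$ depends only on the meeting times. Define the increasing function
$$F_t=\operatorname{sign}\sum_{s\in W_t}o_s .$$

**Lemma 2:** W.h.p., $b(t)=\langle F_t\rangle+\tilde O(1/n)$ for all $t\le H$.

*Proof.* Consider an agent with no coinciding events. After an event that leaves an odd number of records, it plays their majority. The next event changes its odd score by one, so the score vanishes or keeps its sign, and the action is unchanged. Thus the agent plays $F_t$. The expected number of agents with a coincidence by time $H$ is at most $nHp^2=O(\ln^3n)$. Apply Markov's inequality. ∎

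Let $N_t$ be the number of meetings in the window. If $N_t$ is odd, $W_t$ consists of these meetings. If $N_t$ is even and the agent has had a meeting, then $W_t$ either omits the newest of them or adds the most recently departed one. In all cases $\big||W_t|-N_t\big|\le1$.

For $1\le s\le t$ define the kernel
$$K(s,t)=p\,\mathbb E_0\nabla_sF_t=\mathbb E_0\big[\mathbf 1_{s\in W_t}\,\iota(|W_t|)\big]\in[0,p],$$
and put $\mathcal Kf(t)=\sum_{s=1}^tK(s,t)f(s-1)$. Then
$$\mathbb E_0F_t=b(0)g(t),\qquad g(t)+\mathcal K1(t)=\mathbb E_0\big[|W_t|\,\iota(|W_t|)\big]\ge1. \tag{4}$$

**Lemma 3:**

(a) For $s>t-m$, $K(s,t)\asymp p/\ell(t)$. If moreover $\ell(t)\to\infty$ and $(t-s)/n\to\infty$, then $K(s,t)\sim\sqrt{2/\pi}\;p/\ell(t)$.

(b) For $s\le t-m$, $K(s,t)$ is nondecreasing in $s$ and at most $Cp(1-p)^{t-m-s}/\ell(t)$.

(c) $K(s',t)\le CK(s,t)$ whenever $s'\le s\le t$.

(d) For $t\ge2m$, $K(s,t)=k(t-s+1)$, where $k$ is the corresponding kernel for an agent with an infinite past.

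*Proof.* (a) Given a meeting at $s$, we have $N_t=1+N'$ with $N'\sim\mathrm{Bin}(\min(t,m)-1,p)$. The upper bound follows from $\mathbb E[1/(1+N')]\le C/\ell(t)^2$. With probability at least $1/4$, $N'$ is even and at most four times its mean. Then $s\in W_t$ and $\iota(|W_t|)\ge c/\ell(t)$, which gives the lower bound.

For the asymptotic formula, $N'/\ell(t)^2\to1$ in probability, and the inverse moment above gives uniform integrability. Moreover, $s\notin W_t$ requires that there be no meeting in $(s,t]$.

(b) Here $s\in W_t$ exactly when there is a meeting at $s$, there is none in $(s,t-m]$ or in $[s+m,t]$, and $N_t$ is even. In that case $|W_t|=N_t+1$. The conditions on iterations after $s$ weaken as $s$ grows, and the meetings in $(s,t-m]$ are independent of $N_t$.

Part (c) follows from (a) and (b).

(d) For $s>t-m$, the quantity averaged in $K(s,t)$ depends only on meetings after $t-2m$. For $s\le t-m$, it depends only on meetings in $[s,t]$. ∎

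#### Step 3: Growth of the linearized system

Let $R=\sum_{j\ge0}\mathcal K^j$, and write $Rf(t)=\sum_{u\le t}R(u,t)f(u)$. Put
$$r=R1,\qquad A(t)=\sum_{0\le s<t}r(s),\qquad \tau(x)=\min\{t:A(t)\ge xn\},$$
with $A(t)=0$ for $t\le0$. Thus $r=1+\mathcal Kr$.

Induction gives $\mathcal K^j1(t)\le p^j\binom tj$, and so $1\le r(t)\le(1+p)^t$. In the series $R^2=\sum_j(j+1)\mathcal K^j$, the terms with $j>\ln^4n$ are therefore negligible. More precisely, $R^2f\le(1+\ln^4n)Rf+o(1)$ for $0\le f\le1$. By (4) and induction, $Rg\ge1$, whence $r\le R^2g$. Consequently
$$Rr=\tilde O(r),\qquad r=\tilde O(Rg). \tag{5}$$

**Lemma 4:** There is $c_1\in(0,1)$ such that, for $t\ge n$,
$$r(t)\asymp pA(t)/\ell(t),\qquad A(t-m)\le(1-c_1)A(t). \tag{6}$$
If $x=n^{1/2+o(1)}$, then $\tau(x)\sim t^*$. Also $t^*\asymp n\,\ell(t^*)\ln n$.

*Proof for short memory.* The total mass $\mu=\sum_jk(j)$ is bounded. It is at least $1+c$, because the window holds exactly three records with probability bounded below. By Lemma 3(b), after decreasing $c$ we have $\mathcal K1(t)\ge1+c$ for $t\ge C_2n$, where $C_2n\ge2m$.

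Let $\lambda_n>0$ solve $\sum_jk(j)e^{-\lambda_nj/n}=1$. The meeting times divided by $n$ converge to a Poisson process of rate 2, and $|W_t|\le N_t+1$ is uniformly integrable. So for fixed $\lambda$, the sum $\sum_jk(j)e^{-\lambda j/n}$ converges to the left side of (1). By monotonicity, $\lambda_n\to\lambda(\kappa)$.

The function $f(t)=e^{\lambda_nt/n}$ satisfies $f-\mu\le\mathcal Kf\le f$ for $t\ge2m$. On $t\ge C_2n$, therefore, $f/\mu$ is a subsolution of $r=1+\mathcal Kr$, as is any smaller positive multiple of $f$. Likewise $C'f-1/c$ is a supersolution for every $C'>0$. Choose the multiples so that these functions bracket $r$ on $[0,C_2n]$. Induction gives $r\asymp f$, and all the claims follow.

*Proof for long memory.* We first show by induction that $A(t-m)\le A(t)/2$. This is trivial for $t\le m$. If it holds at all times $u<t$, then Lemma 3(a) gives $r(u)\ge cpA(u)/\ell(u)$ at those times. For $t>m$ it follows that
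$$A(t)\ge\big(1+cp/\ell(m)\big)^mA(t-m).$$
The factor tends to infinity, since $pm\to\infty$. This completes the induction and shows that $A(t-m)=o(A(t))$ uniformly.

For the upper bound in (6), note that $r(t)\le1+CpA(t)/\ell(t)$, and that $pA(t)\ge pt\ge\ell(t)$ for $t\ge n$.

Now let $t/n\to\infty$. In $r=1+\mathcal Kr$, the constant 1 and the terms outside the window are negligible. So are the terms from the last $n\sqrt{\ell(t)}$ iterations, which by (6) carry a fraction $O(\ell(t)^{-1/2})$ of $A(t)$. Lemma 3(a) thus gives $r(t)\sim\sqrt{2/\pi}\;pA(t)/\ell(t)$. Since $A(t+1)=A(t)+r(t)$, summation yields
$$\ln\frac{A(t)}n\sim\sqrt{2/\pi}\;\theta(t),\qquad
\theta(t)=\begin{cases}2\sqrt{pt},&t\le m,\\ \sqrt{pm}+pt/\sqrt{pm},&t>m.\end{cases}$$
The solution of $\sqrt{2/\pi}\,\theta(t)=\frac12\ln n$ is exactly $t^*$. We have $\min(t^*,m)=m_*$ and $t^*\asymp\sqrt{m_*n}\ln n\asymp n\ell(t^*)\ln n$. Hence $\theta'\asymp\ln n/t^*$ on $[t^*/2,2t^*]$, which gives $\tau(x)\sim t^*$. ∎

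We shall use the following consequences. For $t\ge n$, $A(t+1)/A(t)=1+O(1/n)$, and $r(t)$ is within a polylogarithmic factor of $A(t)/n$. For all $t$, $\max_{s\le t}r(s)=\tilde O(r(t))$.

#### Step 4: Only one growing direction matters

Define the probability distribution $\pi_t(u)=R(u,t)/r(t)$, and put $t_0=\tau(n^{1/4})$.

**Lemma 5:** For $t,t'\in[t_0,H]$, $\sum_u|\pi_t(u)-\pi_{t'}(u)|\le e^{-c\sqrt{\ln n}}$.

*Proof.* Consider a Markov chain that moves backward in time. At site $t$ it stops with probability $1/r(t)$, and it jumps to $s<t$ with probability
$$P(t,s)=K(s+1,t)\,r(s)/r(t).$$
Since $R=I+\mathcal KR$, the stopping site of the chain started at $t$ has law $\pi_t$. By Lemma 3 and (6), for $t\ge n$,
$$P(t,s)\le Cr(s)/A(t)\ \text{ for all }s<t,\qquad P(t,s)\ge cr(s)/A(t)\ \text{ for }t-m\le s<t. \tag{7}$$

Let $L=\sqrt{\ln n}$ and $a_j=\tau(n^{1/8}e^{jL})$ for $0\le j\le L/8$. Fix $j\ge1$, write $a=a_j$, and start the chain anywhere in $[a,H]$. By (5), $\sum_u\pi_t(u)r(u)=\tilde O(1)$. So the chain stops at a site $\ge a$ with probability $\tilde O(n^{-1/8})$.

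Otherwise let $X$ be its first site below $a$. Given the preceding site $u$, the law of $X$ is proportional to $K(s+1,u)r(s)$ on $s<a$. Lemma 3(c) gives, for each $a'<a$,
$$\mathbb P(X<a')\le\frac{CA(a')}{A(a)-A(a')}\;\mathbb P(X\ge a'). \tag{8}$$
Let $Y$ be the site after one further step. We need two facts about $Y$.

First, take $a'$ to be the first site with $A(a')\ge(1-c_1/2)A(a)$. By (8), $X\ge a'$ with probability at least $c$. From every such $X$, (7) gives probability at least $cr(s)/A(a)$ to each site $s\ge0$ in $[a-m,a')$. By (6), the sum of $r$ over these sites is at least $c_1A(a)/2$. Thus the law of $Y$ dominates a measure of mass $c_2>0$ that does not depend on the starting site.

Second, (8) gives $A(X)\ge e^{-L/2}A(a)$, except with probability $O(e^{-L/2})$. From such an $X$, the chain stops, or shrinks $A$ by a further factor $e^{-L/2}$, with probability $O(e^{-L/2})$, by (6) and (7). Hence $Y$ exists and is at least $a_{j-1}$, except with probability $O(e^{-L/2})$.

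Now take any $|\phi|\le1$, and let $\omega_j$ be the oscillation of $t\mapsto\sum_u\pi_t(u)\phi(u)$ on $[a_j,H]$. The two facts and the Markov property give
$$\omega_j\le(1-c_2)\,\omega_{j-1}+Ce^{-L/2}.$$
Iterate $\lfloor L/8\rfloor$ times from $\omega_0\le2$, noting that every $a_j\le t_0$. ∎

#### Step 5: The symmetry breaks

Let $\delta=\exp(-(\ln n)^{1/3})$. This is smaller than every fixed negative power of $\ln n$, while each fixed power of $\delta$ is much larger than $e^{-c\sqrt{\ln n}}$. Put $t_1=\tau(\delta^3\sqrt n)$, so that $t_1\sim t^*$. Taking $\beta=0$ in Lemma 1, define
$$\xi(t)=b(0)g(t)+\mathcal M(F_t),\qquad \pi=\pi_{t_0},\qquad \Xi=\sum_u\pi(u)\xi(u).$$

**Lemma 6:** W.h.p., $|b(t)|=\tilde O(n^{-1/2}r(t))$ for $t\le t_1$, and
$$b(t)=r(t)\big(\Xi+O(\delta^2n^{-1/2})\big)\qquad(t_0\le t\le t_1).$$

*Proof.* Apply (2) to $F_t$, and Lemma 1(a) to each $\nabla_sF_t$. With Lemma 2 this gives, w.h.p.,
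$$b=\xi+\mathcal Kb+\zeta,\qquad|\zeta(t)|=\tilde O\Big(n^{-1}+\max_{s<t}b(s)^2\Big).$$
Also $|\xi|\le Qn^{-1/2}/2$, where $Q$ is a fixed power of $\ln n$. Thus $b=R\xi+R\zeta$.

Suppose $t\le t_1$ and $|b(s)|\le Qn^{-1/2}r(s)$ for all $s<t$. For $u\le t$ we then have
$$|\zeta(u)|=\tilde O(r(u)^2/n)=\tilde O(\delta^3n^{-1/2})\,r(u).$$
By (5), $|R\zeta(t)|\le\delta^2n^{-1/2}r(t)$. As $|R\xi(t)|\le Qn^{-1/2}r(t)/2$, the bound on $b$ extends to $t$, proving the first claim by induction.

Finally, $R\xi(t)/r(t)=\sum_u\pi_t(u)\xi(u)$. For $t\ge t_0$, Lemma 5 lets us replace $\pi_t$ by $\pi$ within the stated error. ∎

In particular, w.h.p. $|b|=\tilde O(n^{-1/4})$ on $[0,t_0]$ and $|b|=o(1)$ on $[0,t_1]$. Hence $T\ge T_\varepsilon>t_1\sim t^*$, which proves the lower bounds of the theorem.

**Lemma 7:** W.h.p., $|\Xi|\ge\delta n^{-1/2}$. There is a constant $B_0$, independent of $B$, such that $\Xi>0$ w.h.p. whenever $b(0)\ge n^{-1/2}\ln^{B_0}n$.

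*Proof.* Let $G=\sum_u\pi(u)F_u$. Then
$$\Xi=b(0)\sum_u\pi(u)g(u)+\mathcal M(G).$$
By (5), $\sum_u\pi(u)g(u)\ge1/Q'$, where $Q'$ is a fixed power of $\ln n$. The second claim follows from the bound on $\mathcal M(G)$.

For the first claim we use the martingale central limit theorem [8, Corollary 3.1 and the remarks following it]: if the differences in a martingale array are uniformly bounded by $o(1)$, and the sum of their conditional variances tends to 1 in probability, then their sum tends in law to a standard normal variable.

*The conditional variances are nearly deterministic.* For the function $G$, the variable in (3) is
$$\Delta_s=\alpha_I+\alpha_J+\sigma_J\nabla_I+\sigma_I\nabla_J .$$
Here $I,J$ are the participants. For each agent, $\sigma$ is its current action, $\nabla=\nabla_sG$, and $\alpha=\frac12(h_s(\cdot,1)+h_s(\cdot,-1))-h_s(\cdot,0)$. All three are bounded functions of its history.

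Up to $O(1/n)$, the conditional variance of $\Delta_s$ is a fixed polynomial in population averages of monomials in $\alpha,\nabla,\sigma$. By Lemmas 1(a) and 6, w.h.p. it equals $v_s+\tilde O(n^{-1/4})$ for all $s\le t_0$. Here $v_s$ is the variance of the same expression for two independent histories with law $\mathbb E_0$.

*Their sum is large.* Suppose neither of these two histories has a meeting before $s$. Then $\Delta_s=(\sigma_I+\sigma_J)d_s$, where
$$d_s=\sum_{u\ge s}\pi(u)\Big(\mathbb E_0\big[\mathbf 1_{s\in W_u}\iota(|W_u|)\mid\text{first meeting at }s\big]-g(u-s)\Big).$$
The subtracted term accounts for the initial action, which persists if there is no meeting in $[s,u]$. Given a first meeting at $s$, we have $W_u=\{s\}$ if there is no further meeting by $u$, and this event cancels $g(u-s)$. We also have $W_u=\{s\}$ if there is exactly one further meeting and $u<s+n$. Therefore
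$$d_s\ge c\sum_{s\le u<s+n}\pi(u)\,p\,(u-s).$$
Each of the values $\pm2d_s$ is taken with probability at least $g(s)^2/5$, so $v_s\ge c\,g(s)^2d_s^2$. Summing the bound on $d_s$ gives
$$\sum_sg(s)d_s\ge cp\sum_{u\ge2}\pi(u)g(u)\min(u,n)^2 .$$
From $R=I+R\mathcal K$ and $K\le p$, we get $\pi(u)\le p$ for $u<t_0$. So the sites $u<n/(8Q')$ carry mass at most $1/(2Q')$, and the last display is at least $cn/Q'^3$. By Cauchy–Schwarz,
$$V:=\sum_{s\le t_0}v_s\ge cn^2/(Q'^6H),$$
which is $n$ divided by a polylogarithmic factor.

The total error in the conditional variances is $\tilde O(n^{3/4})=o(V)$. Hence $n\mathcal M(G)/\sqrt V$ tends in law to a standard normal variable, and the distribution functions converge uniformly. The event $|\Xi|<\delta n^{-1/2}$ confines this variable to a deterministic interval of length $2\delta\sqrt{n/V}=o(1)$. Its probability therefore tends to zero. ∎

#### Step 6: One action takes over

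By symmetry, it suffices to follow the process on the event $\Xi\ge\delta n^{-1/2}$. Let
$$D=\lceil n\,\ell(t^*)(\ln n)^{1/3}\rceil .$$
By (6), $A$ changes by a factor of at most $\delta^{-C}$ on $[t_1-D,t_1]$. So this interval lies in $[t_0,t_1]$. By Lemma 6, w.h.p. $b\ge z_0:=\delta^{C'}$ on it, for a suitable constant $C'$, and $b\ge-n^{-1/5}$ at all earlier times.

For a small constant $c_3>0$, put $z_{j+1}=\min\{(1+c_3)z_j,\,1-\varepsilon\}$. Define a deterministic barrier by
$$\beta_s=0\quad(s<t_1-D),\qquad\beta_s=z_j\quad\big(t_1+(j-1)D\le s<t_1+jD,\ j\ge0\big).$$
It reaches $1-\varepsilon$ at a time $t_2=t_1+O(D(\ln n)^{1/3})$. By Lemma 4, $t_2\sim t^*$.

**Lemma 8:** If $c_3$ is small enough, then w.h.p. the event $\Xi\ge\delta n^{-1/2}$ implies $b(t)\ge\beta_t$ for all $t\in[t_1,H]$.

*Proof.* Let $t_1+jD\le t<t_1+(j+1)D$ and $z=z_j$. It suffices to show that
$$\mathbb E_\beta F_t\ge\min\{(1+2c_3)z,\;1-\varepsilon/2\}-n^{-1/5}. \tag{9}$$
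Indeed, the right side exceeds $\beta_t+2n^{-1/6}$, so Lemmas 1(b) and 2 then complete an induction on $t$.

Given the meeting times, $F_t$ is a majority of independent signs. These have nonnegative means, except when $W_t=\{0\}$, which accounts for the term $n^{-1/5}$. The signs from the last $D$ iterations have mean at least $z$.

*Short memory.* With probability $1-o(1)$, all of $W_t$ lies in the last $D$ iterations. With probability at least $c$, $|W_t|\ge3$. By Condorcet's jury theorem, the majority of an odd number of independent signs of mean $z$ has mean at least $z$. With three or more signs its mean is at least $z+z(1-z^2)/2$. Thus
$$\mathbb E_\beta F_t\ge(1-o(1))z+cz(1-z^2)-n^{-1/5}.$$
Since $1-z^2\ge\varepsilon$, this gives (9).

*Long memory.* Consider an odd number $N$ of independent signs, of which $k$ have mean $z$ and the rest are fair. We claim that their majority has mean at least
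$$1-\exp\big(-kz/(8\sqrt N)\big). \tag{10}$$
Generate each of the $k$ signs by forcing it to be $+1$ with probability $z$ and otherwise making it fair. If $J$ signs are forced, the mean of the majority is $\mathbb P(|U|<J)$, where $U$ is a sum of $N-J$ fair signs. This probability is at least $1-e^{-J/(4\sqrt N)}$:

- For $J\ge2\sqrt N$, this follows from Hoeffding's inequality.
- For $J<2\sqrt N$, the event $|U|<J$ comprises the $J$ most probable values of $U$. By Chebyshev's inequality, a set of at most $3\sqrt N$ values carries mass at least $3/4$. So the event has probability at least $J/(4\sqrt N)$.

Averaging over $J\sim\mathrm{Bin}(k,z)$ proves (10).

Apply (10) with $N=|W_t|$, letting $k$ count the signs of mean at least $z$. For $t\le2t^*$, these include the signs from the last $D$ iterations. For $t>2t^*$, they include those from the last $t/3$ iterations. The ratios $p\min(D,m)/\ell(t)$ and $p\min(t/3,m)/\ell(t)$ tend to infinity in the respective ranges. Hence $k/\sqrt N\to\infty$ in probability, uniformly in $t$. For every fixed $\Lambda$ we obtain
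$$\mathbb E_\beta F_t\ge(1-o(1))(1-e^{-\Lambda z})-n^{-1/5},$$
and a large $\Lambda$ gives (9). ∎

This proves $T_\varepsilon\le t_2\sim t^*$ w.h.p. for every fixed $\varepsilon$.

#### Step 7: The last dissenters

Now take $\varepsilon$ to be a sufficiently small absolute constant. Let $\mathcal E_t$ be the event that $b(s)\ge\beta_s-n^{-1/5}$ for all $s\le t$. By Step 6, w.h.p. $\Xi\ge\delta n^{-1/2}$ implies $\mathcal E_H$.

**Lemma 9:** There is a time $t_3=t_2+O\big(n\ln n+n\ell(t_2)\sqrt{\ln n}\big)$ such that, w.h.p., $\mathcal E_H$ implies that all agents play $+1$ at every time $t\ge t_3$, including times beyond $H$.

*Proof.* Put $w=pm\ge2$. We first treat times up to $H$, in two cases.

*Case 1: $w\ge128\ln n$.* Fix an agent. On $\mathcal E_{s-1}$, for $0\le x\le1$, the conditional mean of $e^{-xo_s}$ is at most
$$\exp\big(-xp(\beta_{s-1}-2n^{-1/5})+x^2p\big).$$
For $t>t_2$, put $\Lambda=p\min(t-t_2,m)$. Multiplying over the window and choosing $x=\Lambda/(4\ell(t)^2)$ gives
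$$\mathbb P\big(\mathcal E_{t-1},\,S(t)\le0\big)\le\exp\big(-x\Lambda/2+x^2\ell(t)^2+o(1)\big)\le2\exp\big(-\Lambda^2/(16\ell(t)^2)\big).$$
If $\Lambda=w$, then $\Lambda^2/\ell(t)^2\ge w/2\ge64\ln n$. Otherwise $\ell(t)^2\le\ell(t_2)^2+\Lambda$, and the same bound $64\ln n$ holds once $t\ge t_3$, for a suitable $t_3$ of the stated size. A union bound over agents and times finishes this case.

*Case 2: $2\le w<128\ln n$.* Let $\chi(t)$ be the fraction of agents playing $-1$, and put $f(t)=\mathbb E[\chi(t)\mathbf 1_{\mathcal E_t}]$. Fix $t\ge t_2+m$. An agent playing $-1$ at time $t$ satisfies one of the following:

1. Its window is nonempty and its score is at most 0.
2. Its window is empty and its most recent record was $-1$. (That record was the only one in memory just before it departed.)
3. It has never had a meeting.

In the first situation, let $s$ be the time of its last negative record. The sum of its earlier records in the window, plus its number of meetings in $(s,t]$, is at most 1. That number of meetings is independent of everything up to time $s$. Let $\psi_{s,t}$ be the conditional probability of this inequality given the agent's history before $s$.

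The function $-\psi_{s,t}$ is increasing. By Lemma 1(b), on $\mathcal E_{s-1}$ and outside an event of probability $n^{-\omega(1)}$, we have $\langle\psi_{s,t}\rangle\le q+n^{-1/6}$. Here
$$q=\mathbb P(S'\le1),$$
and $S'$ is a sum of $m-1$ independent variables, each nonzero with probability $p$ and then a sign of mean $1-\varepsilon$.

Given the past, any agent receives a negative record at $s$ with probability at most $p'\chi(s-1)$, where $p'=pn/(n-1)$. Summing over the three situations gives
$$f(t)\le p'(q+n^{-1/6})\sum_{t-m<s\le t}f(s-1)+p'\sum_{s\le t-m}(1-p)^{t-s}f(s-1)+g(t)+n^{-\omega(1)}. \tag{11}$$

For small $\gamma>0$, put $\bar f(t)=e^{-\gamma p(t-t_2-m)}+n^{-4}$. Replacing $f$ by $\bar f$ in the two sums of (11) produces at most $\Gamma\bar f(t)$, where
$$\Gamma=(1+o(1))\,e^{\gamma w}\Big(w(q+n^{-1/6})+\frac{e^{-w}}{1-\gamma}\Big).$$
We claim that $\Gamma\le0.99$ for suitable absolute $\varepsilon,\gamma$ and all large $n$. Take $\gamma\le10^{-3}$, so that $we^{\gamma w}n^{-1/6}=o(1)$.

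- For $\varepsilon\le0.1$ we have $q\le e\,\mathbb Ee^{-S'}\le3e^{-w/2}$. This proves the claim for $w$ above an absolute constant $w_0$.
- For $2\le w\le w_0$ we have $q\le e^{-w}(1+w)+w\varepsilon+o(1)$. The claim follows for small $\varepsilon,\gamma$, because $e^{-w}(1+w+w^2)\le7e^{-2}<0.95$.

The last two terms of (11) are $o(\bar f(t))$, uniformly in $t$. Also $f\le1\le\bar f$ before time $t_2+m$. Induction gives $f\le\bar f$ on $[0,H]$.

Thus $f(t)\le2n^{-4}$ for $t\ge t_3:=t_2+m+\lceil4\ln n/(\gamma p)\rceil$, and $t_3=t_2+O(n\ln n)$. Markov's inequality and a union bound over times finish this case.

*Times beyond $H$.* In both cases $t_3=O(n\ln^2n)$. By Chernoff's bound, w.h.p. every agent has $O(\ln^2n)$ meetings up to $t_3$ and at least $\ln^3n$ meetings in $(t_3,H]$.

Suppose all agents have played $+1$ from time $t_3$ to time $t-1\ge H$. The window at time $t$ either lies entirely after $t_3$ or contains all of $(t_3,H]$. In both situations every score is nonnegative, so nobody switches. Induction on $t$ completes the proof. ∎

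By Lemma 4, $t_3\sim t^*$ for long memory, and $t_3=O(n\ln n)$ for short memory. Together with Lemma 7 and the symmetry between the two actions, this proves the theorem for balanced starts.

#### Step 8: Arbitrary starts

Run two copies of the process with the same sequence of pairs. If every initial action in the first copy is at least the corresponding action in the second, then by induction the same holds for all records, scores and actions at all times.

Starts with $|b(0)|\le n^{-1/2}\ln^{B_0+1}n$ are balanced. For any other start, assume by symmetry that $b(0)>0$. Change some initial actions from $+1$ to $-1$ until the bias lies between $n^{-1/2}\ln^{B_0}n$ and $n^{-1/2}\ln^{B_0+1}n$. By Lemmas 7–9, w.h.p. this second copy has bias at least $1-\varepsilon$ at time $t_2$, and plays $+1$ unanimously from time $t_3$ onward. By the comparison, so does the original process. ∎
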